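# A Complexity Dichotomy for Envy-free House Allocation under Independent Uncertain Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of envy-free house allocation is known to depend on how uncertainty about preferences is modelled. We identify the properties of a model that are responsible. We consider every model in which agents are independent and which is closed under renaming houses, deleting a house and adding a surely worst house.

Deciding whether a certainly envy-free allocation exists takes polynomial time if the sure comparisons always form an interval order, and is NP-complete otherwise. We give matching classifications for possible envy-freeness and for maximizing the probability of envy-freeness. Under a granularity condition on the probabilities, and assuming P≠NP, interval orders also characterize the models in which the optimum can be found efficiently whenever it exceeds a positive constant.

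Behind these results is a dichotomy that also covers approximate fairness. Each agent has a strict and a relaxed acceptance criterion, both preserved when rival houses are removed. A strictly acceptable allocation is promised, and one meeting the relaxed criteria is sought. Every class of such criteria with the same closure properties is either solved by one of two explicit polynomial-time algorithms or is NP-hard.

## 1 Introduction

In house allocation, each of $n$ agents receives one of $m\ge n$ houses. An allocation is envy-free (EF) if nobody prefers another agent's house to her own. For known preferences, possibly with ties, Gan, Suksompong and Voudouris [9] find an EF allocation in polynomial time whenever there is one.

Aziz, Iliffe, Li, Ritossa, Sun and Suzuki [2] study a planner who knows only a distribution over preferences. They consider three problems:

- ExistsPossiblyEF: is some allocation EF with positive probability?
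- ExistsCertainlyEF: is some allocation EF with probability one?
- Max-ProbEF: find an allocation whose EF probability is the maximum, $\mathsf{OPT}$.

All three are NP-hard for arbitrary independent lotteries over rankings. In the *compact indifference model*, where the ties of a weak order are broken uniformly at random, the first two are easy. For that model they also give, for each fixed $\epsilon>0$, a polynomial-time algorithm that solves Max-ProbEF or correctly reports $\mathsf{OPT}<\epsilon$. We call such a family of algorithms a *threshold scheme*.

They note that each of their models behaves differently, and ask whether other models admit a threshold scheme. We classify all independent models that have three basic closure properties.

| Problem | Deterministic | Tiered | Interval | All others |
|---|---|---|---|---|
| ExistsPossiblyEF | in P | in P | NP-c | NP-c |
| ExistsCertainlyEF | in P | in P | in P | NP-c |
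| Threshold scheme | yes | yes† | yes† | no, unless P=NP |
| Max-ProbEF | in P | NP-h | NP-h | NP-h |

*Table 1: The classification. A model belongs to the first column that describes all its lotteries (Section 3). The symbol † requires a granular model. Compact indifference is in the second column, and the lottery model is in the last.*

### Contributions

**A dichotomy for exact and approximate fairness.** Our main result is Theorem 4.1. An agent's requirement may be any rule for accepting a house against a set of rival houses, provided that removing rivals never hurts and a house without rivals is accepted. We are promised an allocation meeting one such rule for each agent, and must find one meeting a weaker rule. For every class of these pairs of rules with our closure properties, the problem is solved by a matching algorithm, is solved by arc consistency, or is NP-hard. Explicit conditions on directed forests separate the cases.

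**Uncertainty models.** Theorems 6.2 and 6.4 establish Table 1. Hardness always follows from a single offending lottery. For example, suppose a model contains the fair coin flip between $a\succ b\succ c\succ d$ and $c\succ d\succ a\succ b$. Then it is NP-hard to distinguish $\mathsf{OPT}=1$ from $\mathsf{OPT}\le 2^{-\Omega(n)}$. On the positive side, we obtain an additive approximation scheme for independent, tie-free random utilities whose atoms have probability bounded away from zero (Theorem 6.5).

**Guarantees for each agent.** Suppose that some allocation leaves each agent unenvious with probability at least $\theta$, and we seek probability at least $\theta'$. The dichotomy settles this problem for every model and all fixed rationals $0<\theta'\le\theta\le1$. When uncertainty is confined to blocks of at most $d$ houses, Theorem 6.6 gives the exact boundary in closed form.

## 2 Related Work

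The closest work is [2], which treats four particular models. We borrow its device for truncating preference lists. Our threshold scheme follows its plan of first guessing where the uncertainty lies. Our matching algorithm extends the deletion of minimal Hall violators in [9]. The new step is to reserve several houses for each agent and leave all but one of them vacant.

Kamiyama [11] proves hardness of EF matching under pairwise preferences. Envy minimization for known preferences is studied in [12, 14]. The probability of envy-freeness has also been studied for rent division [15] and for bundles of goods with random utilities [10]. For stable marriage, Cseh and Juhos [5] locate the boundary of tractability among six kinds of preference relations.

Theorem 4.1 is in the spirit of promise constraint satisfaction [3, 4], although our domains are unbounded and our solutions must be injective. From that area we take the use of Label Cover with short lists of labels. Arc consistency is classical [13]. Our gadgets use the random construction with deletion of short cycles, as in Erdős and Hajnal [6].

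## 3 Preliminaries

Let $N$ be the set of agents and $H$ the set of houses. An *allocation* is an injection $\omega:N\to H$. A house is *present* if it is allocated, and *absent* otherwise. The *rivals* of agent $i$ are the houses in $S_i(\omega)=\omega(N\setminus\{i\})$.

**Uncertainty models.** A *lottery* is a distribution over the linear orders of a finite nonempty set of houses. For $h\notin S$, let $p(h,S)$ be the probability that $h$ is ranked above all of $S$. Agents draw their orders independently, so $\omega$ is EF with probability
$$\prod_{i\in N}p_i(\omega(i),S_i(\omega)).$$

A *model* is a nonempty class of lotteries closed under three operations:

- renaming houses;
- deleting a house, provided that one remains;
- *appending* a new house that is surely ranked last.

An instance gives each agent a lottery on $H$ from the model. We make two assumptions about encodings. The values $p(h,S)$ can be computed in polynomial time. A fixed lottery, renamed and extended by $t$ appended houses, can be encoded in time polynomial in $t$. The lottery and compact indifference models of [2] meet all these requirements.

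Write $h\rhd g$ if $p(h,\{g\})=1$. This is a strict partial order. A lottery is

- *deterministic* if it is supported on one order;
- *tiered* if the houses split into a sequence of tiers, each surely above the later ones, and every house comes first in its tier with positive probability;
- *interval* if, for distinct $a,b,c,d$, the relations $a\rhd b$ and $c\rhd d$ imply $a\rhd d$ or $c\rhd b$.

The last condition says that $\rhd$ is an interval order [8]. Each class is contained in the next.

**Acceptance criteria.** A *criterion* on $H$ is a set $C$ of pairs $(h,S)$ with $S\subseteq H\setminus\{h\}$. It contains every $(h,\emptyset)$ and is *hereditary*: if $(h,S)\in C$ and $S'\subseteq S$, then $(h,S')\in C$.

A *specification* is a pair $(C,D)$ of criteria with $C\subseteq D$. The main example, for $0<\theta'\le\theta\le1$, is
$$C=\{(h,S):p(h,S)\ge\theta\},\qquad D=\{(h,S):p(h,S)\ge\theta'\}.\tag{1}$$

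Deleting a house restricts both criteria to the remaining houses. When a house $z$ is appended, both criteria ignore $z$ as a rival and accept $z$ only against the empty set. A *language* is a nonempty class of specifications closed under renaming, deleting and appending. We assume that membership in $C$ and $D$ can be tested in polynomial time, and we make the same assumption as above about encoding appended houses.

An instance gives each agent $i$ a specification $(C_i,D_i)$ on $H$. An allocation is *$C$-fair* if $(\omega(i),S_i(\omega))\in C_i$ for all $i$. We define *$D$-fair* in the same way.

## 4 Structural & Algorithmic Results

The *tolerance digraph* of $(C,D)$ has an arc $h\to g$ whenever $(h,\{g\})\in C$. It has no loops. By heredity, in a $C$-fair allocation each agent's house has an arc, in her digraph, to each of her rivals.

A *branching* is a nonempty union of vertex-disjoint rooted trees in this digraph, with all arcs directed away from the roots. It need not be spanning or induced. We write $R$ for its roots, $Q$ for its other vertices, and $P\subseteq Q$ for the non-roots without children. A specification satisfies

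- the **branching condition** if every branching has a root $h$ with $(h,Q)\in D$;
- the **leaf condition** if every branching has a root $h$ with $(h,P)\in D$.

The branching condition implies the leaf condition.

**Theorem 4.1.** *Let $\Gamma$ be a language. Suppose that*

1. *all its specifications satisfy the branching condition, or*
2. *all its specifications satisfy the leaf condition and have acyclic tolerance digraphs.*

*Then a polynomial-time algorithm finds a $D$-fair allocation or correctly reports that no $C$-fair allocation exists. For every other language, it is NP-hard to distinguish instances with a $C$-fair allocation from instances with no $D$-fair allocation.*

The next two propositions give the algorithms. Section 5 proves hardness.

**Proposition 4.2.** *The algorithm of Theorem 4.1 exists in case 1.*

*Proof.* We maintain a set $W$, initially $H$, that contains the houses of every $C$-fair allocation. If $W$ becomes empty, we report that there is none.

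Restrict each tolerance digraph to $W$. A *demand* is a pair $(i,G)$, where $G$ is a strongly connected component of $i$'s digraph that no arc enters. Form the bipartite graph joining each demand $(i,G)$ to the houses of $G$.

Suppose a matching covers all demands. Let $R_i$ be the houses matched to the demands of $i$. Every house of $W$ is reachable from $R_i$ in her digraph, so there is a branching spanning $W$ with root set $R_i$. Hence we can find $h_i\in R_i$ with $(h_i,W\setminus R_i)\in D_i$. The sets $R_i$ are disjoint, so giving $h_i$ to each $i$ is $D$-fair.

Otherwise, we find in polynomial time an inclusion-minimal set $Z$ of demands whose neighbourhood $Y$ has $|Y|<|Z|$ [9, Lemma 2.1]. We delete the nonempty set $Y$ from $W$ and repeat. There are at most $m$ rounds.

To justify the deletion, let $\omega$ be $C$-fair. Let $Y'$ be the present houses of $Y$, and let $Z'$ be the demands in $Z$ adjacent to $Y'$. For $(i,G)\in Z'$, the house $\omega(i)$ either equals a house of $G$ or has an arc to one. No arc enters $G$, so $\omega(i)\in G$. Components of the same agent are disjoint, and therefore $(i,G)\mapsto\omega(i)$ injects $Z'$ into $Y'$.

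If $Y'\ne\emptyset$, then $Z\setminus Z'$ is a proper subset of $Z$ with all its neighbours in $Y\setminus Y'$. Minimality gives $|Z\setminus Z'|\le|Y\setminus Y'|$. Adding $|Z'|\le|Y'|$ gives $|Z|\le|Y|$, a contradiction. ∎

**Proposition 4.3.** *The algorithm of Theorem 4.1 exists in case 2. This remains true if each agent $i$ may only receive houses from a given set $A_i$.*

*Proof.* For $i\neq j$, delete $g$ from $A_j$ if no house of $A_i$ has an arc to $g$ in $i$'s digraph. Repeat until nothing changes. No $C$-fair allocation is lost, so if some set becomes empty, there is none.

Otherwise, let $R_i$ be the sources of $i$'s digraph restricted to $A_i$. By acyclicity, there is a branching spanning $A_i$ with root set $R_i$. Since no deletion applies, $R_i\cap A_j=\emptyset$ for all $j\ne i$.

Put $P_i=\bigcup_{j\ne i}R_j$. Each house of $P_i$ lies outside $A_i$ and receives an arc from $A_i$. We can therefore attach all of $P_i$ to the branching as leaves. The leaf condition and heredity give $h_i\in R_i$ with $(h_i,P_i)\in D_i$. These houses form a $D$-fair allocation. ∎

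The two cases cannot be merged. On houses $a,b,c$, let the only pairs of $C$ with a nonempty rival set be $(a,\{b\})$ and $(b,\{c\})$, and let $D$ also contain $(a,\{c\})$. The language generated by this specification falls under case 2 but not case 1. Ordinary envy-freeness with ties falls under case 1 but not case 2. Theorem 4.1 shows that the union of these two tractable languages is NP-hard.

## 5 Hardness Results

We first show that agents with strict rankings can enforce any monotone condition on the set of present houses. Hardness then follows from any gadget that prevents certain houses from all being present. The main step is to build such a gadget from an arbitrary violating branching.

### 5.1 Circuits and Conflict Gadgets

Every language contains *strict* agents, obtained by repeatedly appending houses to a single house. Under either criterion, a strict agent must hold her best present house.

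We truncate lists as in [2]. Add two houses $e,e'$ and two strict agents. Their rankings start with $e\succ e'$ and $e'\succ e$, and agree afterwards. If $e$ were absent, they would need the same house. So the first agent holds $e$ in every $D$-fair allocation. Giving them $e$ and $e'$ always satisfies both.

For every other agent we give a specification on a few *listed* houses, and then append $e$ followed by all remaining houses. She must hold a listed house, and unlisted rivals do not affect her. We use this convention in all reductions.

**Lemma 5.1.** *Let $\Phi$ be a circuit of binary AND and OR gates whose inputs are houses. In polynomial time we can construct $O(|\Phi|)$ strict agents and further houses with the following properties.*

1. *If all these agents are satisfied, then every present input is held by one of them, and the set of present inputs satisfies $\Phi$.*
2. *For every set $X$ of inputs satisfying $\Phi$, these agents can be satisfied with exactly the inputs in $X$ present.*

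*Proof.* Treat inputs as gates, and create a house $v$ for each other gate $v$. For each OR gate $v=u\vee u'$, create two *copy* houses $c,c'$ and a house $w$. Here $c$ is a copy of $u$ and $c'$ is a copy of $u'$. The *targets* of a gate are its copies and the AND gates that it feeds.

Each gate and each copy has a *keeper*. Below, every occurrence of $z$ is a new private house. The keeper of a gate $u$ lists
$$u\succ(\text{targets of }u\text{, in any order})\succ z,$$
except that the keeper of the output gate lists only that gate. For an OR gate $v$, the keepers of its two copies list
$$c\succ w\succ v\succ z\qquad\text{and}\qquad c'\succ w\succ z.$$

Suppose all keepers are satisfied. A present gate or copy is held by its own keeper. If a gate is absent, so are its targets, since otherwise its keeper would need a house held by someone else. If both inputs of an OR gate $v$ are absent, then $c,c'$ are absent. Then $w$ is absent, as both their keepers would need it. Hence $v$ is absent, as the keeper of $c$ would need it. By induction, every present gate evaluates to true. The output is present, which proves part 1.

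For part 2, give each true gate and each copy of a true gate to its keeper. When exactly one of $c,c'$ is absent, give $w$ to the keeper of the absent copy. Give all remaining keepers their private houses. Everyone now holds the first present house on her list. ∎

A *conflict gadget* for $\Gamma$ is a finite set of agents with specifications from $\Gamma$ on their listed houses. Some of these houses are called *signals*. A signal is either absent or held by an agent outside the gadget. We require two properties.

- **(G1)** Whenever at most one signal is present, the agents can be given listed non-signal houses in a $C$-fair way.
- **(G2)** When all signals are present, they cannot be given such houses in a $D$-fair way.

**Lemma 5.2.** *If $\Gamma$ has a conflict gadget, then the distinguishing problem of Theorem 4.1 is NP-hard.*

*Proof.* Let $L$ be the number of signals. It is a constant, and $L\ge2$ because $C\subseteq D$.

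We use the hardness of Label Cover [1, 16]. For every $\delta>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given a bipartite graph with a nonempty relation $\pi_{uv}\subseteq\Sigma^2$ on each edge, distinguish whether some labelling satisfies all edges or every labelling satisfies at most a $\delta$ fraction. Take $\delta=1/L^2$.

Create a house $x_{u,a}$ for each vertex $u$ and label $a$. Apply Lemma 5.1 to
$$\Phi=\bigwedge_{uv}\ \bigvee_{(a,b)\in\pi_{uv}}(x_{u,a}\wedge x_{v,b}).$$
For each vertex $u$ and each set of $L$ labels, add a copy of the gadget whose signals are the corresponding houses $x_{u,a}$. Its other houses are new. The instance has polynomial size.

Given a satisfying labelling, make exactly the chosen inputs present. Each gadget sees at most one signal, so (G1) gives a $C$-fair allocation.

Conversely, consider a $D$-fair allocation. By (G2), each vertex has at most $L-1$ present labels. By Lemma 5.1, each edge has a satisfying pair of present labels. Choosing a uniformly random present label at each non-isolated vertex satisfies each edge with probability at least $(L-1)^{-2}>\delta$. ∎

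### 5.2 Constructing the Gadgets

We take many agents with the same specification and let them share houses. The sharing is locally a tree, so that one signal can be absorbed by moving agents towards the roots of the branching. Globally it is dense enough that all the signals together cannot be absorbed.

**Lemma 5.3.** *Let $I$ be a set of $k\ge0$ roles, and let $\ell\ge1$. There are disjoint finite sets $V_y$ of houses for $y\in I$, each partitioned into groups of size $\ell$, and a finite set $J$ of agents, where each $a\in J$ has a house $a_y\in V_y$ for every $y\in I$. With $V=\bigcup_yV_y$, they can be chosen to satisfy the following.*

1. *The incidence graph, which joins each agent to the groups containing her houses, has no cycle of length at most $4k+1$.*
2. *If $U\subseteq V$ meets every group, then more than $|V|$ agents have all their houses in $U$.*

The proof is in the appendix.

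**Lemma 5.4.** *A language has a conflict gadget if either*

- *(a) some specification violates the leaf condition, or*
- *(b) some specification violates the branching condition, and some possibly different specification has a directed cycle in its tolerance digraph.*

*Proof.* Fix a violating branching, with sets $R,Q,P$, and restrict its specification to $R\cup Q$. Write $\operatorname{par}(y)$ for the parent of $y\in Q$.

In case (a), apply Lemma 5.3 with $I=Q\setminus P$ and $\ell=1$. In case (b), apply it with $I=Q$ and with $\ell\ge2$ the length of a simple directed cycle.

For each $a\in J$ and each $y\in(R\cup Q)\setminus I$, create a new house $a_y$. Give $a$ the restricted specification, with $a_y$ playing the role of $y$.

- In case (a), the signals are the houses $a_y$ with $a\in J$ and $y\in P$.
- In case (b), add a *filler* agent for each group $K$. Her specification is the cyclic one, restricted to the cycle and renamed to $K$. Append to it a new house $s_K$ and then a new house $z_K$. The signals are the houses $s_K$.

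**Claim 1.** *Property (G2) holds.*

Suppose that all signals are present and that the agents have a $D$-fair allocation.

In case (a), taking $U=V$ in Lemma 5.3 gives $|J|>|V|$. So some $a\in J$ holds no house of $V$. She holds no signal either, and hence holds $a_h$ for a root $h$. Her rivals include $a_y$ for every $y\in P$. By heredity $(h,P)\in D$, contrary to the choice of the branching.

In case (b), the presence of $s_K$ forces the filler of $K$ to hold a house of $K$. The houses held by fillers thus meet every group. By Lemma 5.3, there is an agent $a\in J$ whose houses $a_y$, $y\in Q$, are all held by fillers. She holds $a_h$ for a root $h$. Then $(h,Q)\in D$, again a contradiction.

**Claim 2.** *Property (G1) holds.*

By default, each $a\in J$ takes one of her root houses and each filler takes $z_K$. This is $C$-fair if no signal is present.

If one signal is present, we override some defaults by *activating* vertices of the incidence graph. In case (a), the signal $a_y$ activates agent $a$. In case (b), the signal $s_K$ activates group $K$, whose filler takes an arbitrary house of $K$. Then we apply the following rules.

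1. An agent $a$ activated by the house $a_y$ takes $a_{\operatorname{par}(y)}$. If $\operatorname{par}(y)$ is not a root, she activates the group containing this house.
2. In case (b), when an agent activates a group, its filler takes the predecessor on the cycle of that agent's house.
3. Each present house of an activated group activates all agents of $J$ who list it, except the agent who activated the group.

Along a chain of activations, the roles of the groups move strictly towards a root. So a chain contains at most $k$ groups and at most $2k$ edges. It also never immediately reverses an edge. By Lemma 5.3, the ball of radius $2k$ around the starting vertex induces a tree. Consequently no vertex is activated twice, and every edge between two activated vertices is one along which activation passed.

In particular, at most one agent of $J$ takes a house in any group. The filler takes a different house, so we obtain an allocation. We check that it is $C$-fair.

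- An inactive agent of $J$ lists no present house other than her own, by rule 3.
- An activated agent lists at most one house in each group. The only activated groups adjacent to her are the one that activated her and the one that she activated, when these exist. Her only listed rival is therefore the house $a_y$ that activated her. She accepts because $\operatorname{par}(y)\to y$.
- The filler of an activated group has at most one rival in the group, and her house has an arc to it. The appended houses do not affect her.
- The filler of an inactive group has no listed rival. ∎

*Proof of Theorem 4.1.* Propositions 4.2 and 4.3 cover the two tractable cases. If neither case applies, some specification violates the branching condition. In addition, some specification violates the leaf condition or has a directed cycle. Lemmas 5.4 and 5.2 then give NP-hardness. ∎

## 6 Uncertainty Models

### 6.1 Complexity Results

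When there is no relaxation, the dichotomy reduces to three tests.

**Corollary 6.1.** *Let $\Gamma$ be a language in which always $C=D$. Deciding whether a $C$-fair allocation exists is in P if all its specifications have the following properties, and is NP-complete otherwise.*

- *(i) If $h\to g$ for all $g\in S$, then $(h,S)\in C$.*
- *(ii) For distinct $a,b,c$, if $a\to b\to c$, then $a\to c$.*
- *(iii) For distinct $a,b,c,d$, if $a\to b$ and $c\to d$, then $a\to d$ or $c\to b$.*

*Moreover, (i)–(iii) imply the branching condition.*

*Proof.* A failure of (i), (ii) or (iii) violates the leaf condition on a star, a path or two disjoint arcs, respectively. Theorem 4.1 then gives hardness.

Now assume (i)–(iii) and take a branching. For a root $h$, let $Q_h=\{g\in Q:h\to g\}$. These sets cover $Q$ by (ii) and are nested by (iii). So $Q_h=Q$ for some root $h$, and (i) gives $(h,Q)\in C$. ∎

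**Theorem 6.2.** *For every model, the following hold with some constant $\alpha>0$ depending on the model.*

1. *ExistsPossiblyEF is in P if all its lotteries are tiered, and is NP-complete otherwise.*
2. *ExistsCertainlyEF is in P if all its lotteries are interval. Otherwise it is NP-complete, and it is NP-hard to distinguish $\mathsf{OPT}=1$ from $\mathsf{OPT}\le2^{-\alpha n}$.*
3. *Max-ProbEF is solvable in polynomial time if all its lotteries are deterministic. Otherwise it is NP-hard to approximate within a factor $2^{\alpha n}$.*

*Proof.* For part 1, apply Corollary 6.1 to the criterion $p(h,S)>0$. Any two houses are joined by an arc in at least one direction. Thus (ii) makes $\to$, with loops added, a weak order, and each of its classes is surely above the later ones. Property (i) then says that every house can come first in its class. So the lottery is tiered. Conversely, for a tiered lottery, $p(h,S)>0$ exactly when $S$ has no house from an earlier tier than $h$. This gives (i)–(iii).

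For the criterion $p(h,S)=1$, properties (i) and (ii) always hold, and (iii) is the interval condition. This classifies ExistsCertainlyEF. It also gives the algorithm in part 3, since there $\mathsf{OPT}\in\{0,1\}$.

For the two gaps, we use 3SAT formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses [7]. Call the latter *no-instances*.

Given such a formula with $v$ variables, create a house for each literal. Use Lemma 5.1 to require a present literal in every clause and a present literal of every variable. This takes $O(v)$ deterministic agents, all of whom are satisfied in any allocation with positive EF probability.

Call a variable *doubled* if both its literals are present. With $t$ doubled variables, choosing one present literal per variable violates at most $5t$ of the $5v/3$ clauses. Hence $t\ge\gamma v/3$ in a no-instance.

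*The gap in part 2.* Restrict a non-interval lottery to four houses with $a\rhd b$ and $c\rhd d$, but neither $a\rhd d$ nor $c\rhd b$. Then
$$\rho=\max\{p(a,\{b,d\}),\,p(c,\{b,d\})\}<1.$$
For each variable, add an agent with this lottery. The two literals play $b,d$, and $a,c$ are new houses. If only one literal is present, she can be made surely unenvious. If both are, she is unenvious with probability at most $\rho$. So $\mathsf{OPT}=1$ for satisfiable formulas, and $\mathsf{OPT}\le\rho^{\gamma v/3}$ for no-instances.

*The gap in part 3.* Restrict a non-deterministic lottery to two houses with $\rho=p(a,\{b\})\in(0,1)$. For each literal, add an agent with this lottery, where the literal plays $b$ and $a$ is new. She must take $a$, so each present literal multiplies the EF probability by $\rho$. Thus $\mathsf{OPT}=\rho^v$ for satisfiable formulas, and $\mathsf{OPT}\le\rho^{v+\gamma v/3}$ for no-instances.

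Both constructions have $n=O(v)$, which gives the stated bounds. ∎

### 6.2 Algorithms for Max-ProbEF

A model is *granular* if for every $\epsilon>0$ there is $\eta\in(0,1)$ such that all its lotteries satisfy
$$\epsilon\le p(h,S\cup\{g\})<p(h,S)\quad\Longrightarrow\quad p(h,S\cup\{g\})\le(1-\eta)\,p(h,S).$$
A model is granular if the probabilities of the orders in its supports are bounded away from zero. This includes every model generated by finitely many lotteries. Compact indifference is also granular, since its nonzero values of $p$ are reciprocals of integers.

**Lemma 6.3.** *Suppose all lotteries are interval. Let $U\subseteq N$, and for each $i\in U$ fix a house $h_i$ and a set $F_i\subseteq H\setminus\{h_i\}$. In polynomial time we can find, if one exists, an allocation in which each $i\in U$ holds $h_i$ and has all her rivals in $F_i$, and every other agent is surely unenvious.*

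*Proof.* First check that $h_{i'}\in F_i$ for all distinct $i,i'\in U$. Restrict each $j\notin U$ to
$$A_j=\{g\in H:\ g\in F_i\text{ and }g\rhd_j h_i\text{ for all }i\in U\}.$$
It remains to find a certainly EF allocation for $N\setminus U$ within these sets. The orders $\rhd_j$ are acyclic and satisfy the leaf condition by Corollary 6.1. So Proposition 4.3 applies. ∎

**Theorem 6.4.** *Every granular model of interval lotteries has a threshold scheme. Unless P=NP, no model containing a non-interval lottery has one.*

*Proof.* The second statement follows from Theorem 6.2. For the first, fix $\epsilon\in(0,1]$ and the corresponding $\eta$. Suppose $\mathsf{OPT}\ge\epsilon$, and let $h_i$ and $S_i$ be the house and rivals of $i$ in an optimal allocation.

Starting from $T_i=\emptyset$, add houses of $S_i$ one at a time, as long as some addition strictly lowers $p_i(h_i,T_i)$. Define
$$F_i=\{g\ne h_i:\ p_i(h_i,T_i\cup\{g\})=p_i(h_i,T_i)\}.\tag{2}$$
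Then $T_i\subseteq S_i\subseteq F_i$. For each $g\in F_i$, the event that $h_i$ beats all of $T_i$ but loses to $g$ has probability zero. So does the union of these events. Hence
$$p_i(h_i,F_i)=p_i(h_i,S_i)=p_i(h_i,T_i)\le(1-\eta)^{|T_i|},$$
where the inequality uses granularity. Multiplying over the agents gives $\sum_i|T_i|\le\kappa:=\ln(1/\epsilon)/\eta$. Agents outside $U=\{i:T_i\ne\emptyset\}$ are surely unenvious.

The algorithm tries all $(nm)^{O(\kappa)}$ choices of $U$ and $(h_i,T_i)_{i\in U}$ with nonempty sets $T_i$ of total size at most $\kappa$. For each, it computes (2) and applies Lemma 6.3. The correct choice yields EF probability at least $\prod_{i\in U}p_i(h_i,F_i)=\mathsf{OPT}$. We return the best allocation found if its probability is at least $\epsilon$, and otherwise report $\mathsf{OPT}<\epsilon$. ∎

Granularity cannot simply be dropped. Suppose a model contains all two-house lotteries with rational probabilities, written explicitly. In the reduction for part 3 of Theorem 6.2, take $\rho=1-1/(4v)$. Then always $\mathsf{OPT}\ge\rho^{2v}\ge1/2$, so a threshold scheme would imply P=NP.

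Lemma 6.3 is nevertheless useful beyond granular models. In the *independent utility model*, each agent draws an independent utility for each house from an explicitly given finite distribution. Her distributions for different houses have disjoint supports, so there are no ties.

Here $h\rhd g$ exactly when the least value of $h$ exceeds the greatest value of $g$. These lotteries are therefore interval, and ExistsCertainlyEF is in P. They need not be tiered: let $a$ and $b$ have values $3$ and $2$, and let $c$ have value $1$ or $4$. So ExistsPossiblyEF is NP-complete.

**Theorem 6.5.** *Fix $\epsilon,\eta\in(0,1)$. In the independent utility model, if every value in every support has probability at least $\eta$, then an allocation with EF probability at least $\mathsf{OPT}-\epsilon$ can be found in polynomial time.*

The proof is in the appendix.

### 6.3 Guarantees for Each Agent

Applied to the specifications (1), Theorem 4.1 determines how much of a promised individual guarantee can be recovered efficiently. We work out one family. The *$d$-block model* consists of all explicitly given rational lotteries whose houses split into blocks of size at most $d$, each surely above the later ones.

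**Theorem 6.6.** *Fix $d\ge2$ and rationals $0<\theta'\le\theta\le1$. In the $d$-block model, suppose that some allocation leaves each agent unenvious with probability at least $\theta$. Finding one that leaves each agent unenvious with probability at least $\theta'$ takes polynomial time if*
$$\theta'\le\tau:=\min_{r\in\{1,\dots,\lfloor d/2\rfloor\}}\frac{1-(d-r)(1-\theta)}{r},$$
*and is NP-hard otherwise.*

For example, suppose a certainly EF allocation exists. Then we can efficiently guarantee each agent probability $1/\lfloor d/2\rfloor$, and no larger constant unless P=NP.

*Proof.* Suppose $\theta'\le\tau$. We verify the branching condition. Take a branching and the first block that it meets. No arc enters this block from a later one, and rivals in later blocks do not affect its houses. Let $q$ be the number of non-roots in the block. If $q=0$, any root in the block works.

Otherwise, let $r$ be the number of roots with a child in the block, so that $1\le r\le q\le d-r$. With probability at least $1-q(1-\theta)$, each of the $q$ non-roots is ranked below its parent. In that event, one of the $r$ roots beats all of $Q$. So some root $h$ has
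$$p(h,Q)\ge\frac{1-q(1-\theta)}r\ge\tau\ge\theta'.$$

Now suppose $\theta'>\tau$. Let $r$ attain the minimum, and put $q=d-r$ and $\beta=\min\{1-\theta,1/q\}$. Arrange $d$ houses into $r$ stars, with $q$ leaves in total and at least one leaf in each star. Define a lottery as follows.

- For each leaf, with probability $\beta$, rank that leaf first, then all roots, then the other leaves.
- For each root, with probability $(1-q\beta)/r$, rank that root first, then one of its leaves, then the other roots, then the other leaves.

Each root beats each of its own leaves with probability $1-\beta\ge\theta$, so the stars form a branching. A root beats all leaves only in its own order, which has probability $(1-q\beta)/r=\max\{\tau,0\}<\theta'$. The leaf condition fails, and Theorem 4.1 gives hardness. ∎

## 7 Conclusion

For independent models closed under renaming, deleting and appending houses, there are four patterns of complexity. Tiers govern possible envy-freeness. Interval orders govern certain envy-freeness and, in granular models, threshold schemes. For hereditary criteria with the same closure properties, two algorithms account for every tractable promise problem, unless P=NP.

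The classification does not cover correlated agents, as in the joint probability model of [2]. It also remains open which non-granular interval models admit a threshold scheme or an additive approximation scheme.

## A Missing Proofs

### Proof of Lemma 5.3

If $k=0$, take one agent. Otherwise, give each role $t$ groups, where $t$ is large, so that $|V|=k\ell t$. Put $\lambda=8k\ell^{k+1}$. Create $\lambda t$ agents, and choose all their houses $a_y\in V_y$ independently and uniformly.

For property 2, it suffices to consider the $\ell^{kt}$ sets $U$ containing exactly one house of each group. For each such set, the number of agents with all their houses in $U$ is binomial with mean $8k\ell t$. By the Chernoff bound, it is below $4k\ell t$ with probability at most $e^{-k\ell t}$. Since $(\ell e^{-\ell})^{kt}\to0$, with probability tending to one every such set has at least $4k\ell t$ of these agents.

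An agent is adjacent to two given distinct groups with probability at most $t^{-2}$. The expected number of cycles of length $2j$ in the incidence graph is therefore at most
$$(\lambda t)^j(kt)^jt^{-2j}=(\lambda k)^j,$$
which does not depend on $t$. By Markov's inequality, with probability tending to one there are at most $t$ cycles of length at most $4k+1$.

Fix an outcome with both properties, and delete one agent from each short cycle. Property 1 now holds. Every $U$ retains at least $4k\ell t-t>|V|$ agents, which gives property 2. ∎

### Proof of Theorem 6.5

If $\mathsf{OPT}<\epsilon$, any allocation will do. Otherwise, let $h_i$ and $S_i$ be the house and rivals of $i$ in an optimal allocation, and put $U=\{i:p_i(h_i,S_i)<1\}$.

Each $i\in U$ has a rival whose greatest value exceeds the least value of $h_i$. She is therefore envious with probability at least $\eta^2$. It follows that $|U|\le\kappa:=\ln(1/\epsilon)/\eta^2$. Fix an integer $t\ge1$ with $\kappa(1-\eta)^t\le\epsilon$.

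For $i\in U$, write $\bar u_i(g)$ for her greatest value of $g$. If $|S_i|<t$, put $F_i=T_i=S_i$. Otherwise, let $T_i$ consist of the $t$ rivals with the largest $\bar u_i$, and put
$$F_i=T_i\cup\Big\{g\ne h_i:\ \bar u_i(g)\le\min_{g'\in T_i}\bar u_i(g')\Big\}.$$
In both cases, $S_i\subseteq F_i$, and $F_i$ is determined by $(h_i,T_i)$.

If $h_i$ beats all of $T_i$ but loses to a house of $F_i$, then $|T_i|=t$ and no house of $T_i$ takes its greatest value. By independence,
$$p_i(h_i,F_i)\ge p_i(h_i,S_i)-(1-\eta)^t.$$

Try all choices of $U$ and $(h_i,T_i)_{i\in U}$ with $|U|\le\kappa$ and $|T_i|\le t$. There are polynomially many. Apply Lemma 6.3 to each, and return the best allocation found, or an arbitrary allocation if none is found. The correct choice gives EF probability at least
$$\prod_{i\in U}p_i(h_i,F_i)\ \ge\ \mathsf{OPT}-\kappa(1-\eta)^t\ \ge\ \mathsf{OPT}-\epsilon.\qquad∎$$
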